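# Beyond Admissible Advice: Optimal Consistency and Robustness for MDPs with Q-Value Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider one trajectory of an unknown time-varying Markov decision process (MDP), controlled with a trusted baseline and untrusted Q-value advice. Li, Lin, Ren and Wierman obtain $(1+o(1))$-consistency and $(\mathsf{ROB}+o(1))$-robustness, provided the advice is within $o(T)$ of the truth. We remove this restriction and determine the optimal tradeoff. Suppose the optimal and baseline value functions have span at most $h$. For any $\mathcal R>0$, our policy costs at most $\mathcal R$ more than the baseline under arbitrary advice, and at most $O(hT/\mathcal R+\varepsilon)$ more than the optimum under advice of total error $\varepsilon$. The product $hT$ is optimal up to a constant. With action advice alone, the best simultaneous bound is $\widetilde\Theta(h^{1/3}T^{2/3})$ instead of $\Theta(\sqrt{hT})$. For finite state spaces, the span bound follows from the assumptions of Li et al. For general state spaces it cannot be omitted, but a guarded version of our policy retains their conclusion without it.

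## 1 Introduction

A learning-augmented algorithm should be nearly optimal when its advice is correct (*consistency*) and nearly as good as a trusted baseline when it is not (*robustness*). Li, Lin, Ren and Wierman [1] studied this goal in single-trajectory MDPs. They distinguish *black-box* advice, which suggests actions, from *grey-box* advice, which also reveals a predicted Q-value function.

Their main result, Theorem 5.4 of the revised version of [1], says that their grey-box policy PROP is $(1+o(1))$-consistent and $(\mathsf{ROB}+o(1))$-robust. Here $\mathsf{ROB}$ bounds the ratio of the baseline's cost to the optimum. Robustness holds only for *admissible* advice, whose error is $o(T)$ over a horizon $T$. Since Q-values have order $T$, a predictor that is wrong by one percent is excluded.

PROP needs this restriction. Take one state, actions $u\in[0,1]$, cost $1-u/2$, the optimal baseline $u=1$, and advice $\widetilde Q_t(u)=T-t+u$. PROP plays $u=0$, sees no temporal-difference error, and pays twice the baseline's cost. Such advice can be refuted only by trying other actions, and in an MDP every trial also disturbs the state. This raises the following question:

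*What is the best tradeoff between consistency and robustness when the advice is **arbitrary**, and how much better is it with **Q-values** than with **actions**?*

### 1.1 Contributions

We introduce the Budget EXchange policy (BEX). If the optimal and baseline value functions have span at most $h$, then for all advice and every $\mathcal R>0$,
$$
J(\mathrm{BEX})\le\min\Big\{J(\overline\pi)+\mathcal R,\;\;J^\star+\frac{2800\,hT}{\mathcal R}+26\,\varepsilon\Big\}
$$
(Theorem 5.3). This goes beyond [1] in four ways.

1. **Arbitrary advice.** We need no bound on the advice error, no confidence boundary, and no guarantee for restarts of the baseline. For finite state spaces these three conditions of [1] are removed and no condition on the MDP is added (Corollary 5.4).
2. **Stronger guarantees.** Robustness is relative to the baseline's actual cost on the instance. The regret grows linearly in the error $\varepsilon$, which BEX does not know.
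3. **Optimality.** The tradeoff is tight up to a constant, with no logarithmic loss (Theorem 5.5).
4. **A separation for all algorithms.** The black-box impossibility result of [1] concerns one procedure, and general procedures are left open there. We show that the optimal black-box rate is $\widetilde\Theta(h^{1/3}T^{2/3})$ (Theorems 5.1 and 5.2).

Theorem 5.6 treats the full generality of [1], where spans may be large.

### 1.2 Related Work

**Value Predictions as Advice.** The closest work is [1], and we know of no later strengthening of its grey-box theorem. Golowich and Moitra [2] use Q-value advice in episodic tabular MDPs. Value predictions for metrical task systems, where the current cost function is visible, are studied in [3, 4]. In particular, [4] shows that the absolute value at a single state can be informative. BEX also reads values at one state only.

**Unequal Regret Guarantees.** Our additive budget update is modelled on the methods of [6, 7] for protecting one comparator under full information. For bandits, Lattimore [8] proved that regrets to different arms obey a product lower bound. Theorem 5.5 adapts his argument. Subtracting a prediction before importance weighting, and absorbing the variance into the regret, are also known bandit techniques [9, 10]. These works have no state. Azar et al. [5] compete with given policies in a stationary MDP.

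**Switching Costs.** Adversarial bandits with switching costs have regret $\widetilde\Theta(T^{2/3})$ [11, 12]; see [13] for the logarithmic factor. Better rates are known in stochastic regimes [14, 15]. Our black-box bounds adapt the batching of [11] and the multi-scale random walk of [12]. BEX avoids this barrier without stationarity by sharing each block between two policies and centring the costs with predicted values.

## 2 Problem Setting

We use the model of [1]. There are a state space $\mathcal X$ and a compact convex action space $\mathcal U$ of diameter $\gamma$, both in normed spaces. The initial state $x_0$ and the horizon $T$ are known. At step $t\in\{0,\dots,T-1\}$ the agent picks $u_t$, then observes its cost $c_t=c_t(x_t,u_t)$ and the next state $x_{t+1}\sim P_t(\cdot\mid x_t,u_t)$. The cost functions and kernels are unknown.

Costs are scaled to lie in $[0,1]$. Algorithms may be randomized. We assume the usual measurability and the existence of an optimal policy $\pi^\star$.

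Let $J(\pi)$ be the expected total cost and $J^\star=J(\pi^\star)$. The dynamic regret and the ratio of expectations are
$$\mathsf{DR}(\pi)=J(\pi)-J^\star,\qquad \mathsf{RoE}(\pi)=J(\pi)/J^\star .$$
As in [1], statements about ratios assume $c_t\ge c_0>0$.

Let $Q_t^\star,V_t^\star$ be the optimal value functions. Define
$$
a_t=Q_t^\star(x_t,u_t)-V_t^\star(x_t)\ge0,\qquad
M_t=\sum_{s=1}^t\big(V_s^\star(x_s)-\mathbb E[V_s^\star(x_s)\mid x_{s-1},u_{s-1}]\big),
$$
and $a_{<t}=\sum_{s<t}a_s$. The Bellman equations give
$$
\sum_{s<t}c_s+V_t^\star(x_t)-J^\star=a_{<t}+M_t,\qquad\text{so}\qquad \mathsf{DR}=\mathbb E\,a_{<T}.\tag{1}
$$

## 3 Consistency and Robustness in MDPs

The baseline is a Markov policy $\overline\pi$ with value functions $\overline V_t$ and $\mathsf{RoE}(\overline\pi)\le\mathsf{ROB}$. The advice consists of functions $\widetilde Q_t:\mathcal X\times\mathcal U\to\mathbb R$ and minimizers $\widetilde\pi_t(x)\in\arg\min_u\widetilde Q_t(x,u)$, fixed before the run. Put
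$$\widetilde V_t(x)=\min_u\widetilde Q_t(x,u),\qquad \varepsilon_t=\|\widetilde Q_t-Q_t^\star\|_\infty,\qquad \varepsilon=\sum_t\varepsilon_t .$$
The advice is *exact* if $\varepsilon=0$. At step $t$, a grey-box algorithm can query $\overline\pi_t$, $\widetilde\pi_t$ and $\widetilde Q_t$. A black-box algorithm can query only the two policies. For $t\ge T$, all costs, values and predicted values are zero.

### 3.1 Conditions on the Model

Theorem 5.4 of [1] assumes the following, with constants uniform in $T$.

- **(S1)** Costs are $L_C$-Lipschitz and the baseline is Wasserstein-robust. That is, if two state-action laws satisfy $W_p(\rho,\rho')\le\gamma$, then after $k$ steps of $\overline\pi$ they are within $s(k)W_p(\rho,\rho')$, where $p\ge1$ and $\sum_k s(k)\le C_s$.
- **(S2)** Each $\widetilde Q_t$ is $L_Q$-Lipschitz in the action.
- **(S3)** $\max_t\varepsilon_t\le q_T=o(T)$.
- **(S4)** For a known $b_T=o(T)$, every adaptive policy has $\mathbb P(\max_{t<T}|M_t|>b_T)\le\alpha_T$, where $\alpha_T(1+q_T)\to0$.
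- **(S5)** $\overline V_t\le\mathsf{ROB}\cdot V_t^\star+\rho_T$ at all reachable states, where $\rho_T=o(T)$.

We work with the span $\operatorname{sp}(f)=\sup f-\inf f$.

**Assumption 1 (Bounded span).** For a known $h\ge1$ and all $t$: (a) $\operatorname{sp}(\overline V_t)\le h$, and (b) $\operatorname{sp}(V_t^\star)\le h$.

This assumption does not involve the advice. It always holds with $h=T$, and our excess ratios vanish whenever $h=o(T)$. Appendix A gives settings of [1] in which $h=O(1)$.

### 3.2 Additive Consistency and Robustness

**Definition 1.** An algorithm *achieves* $(\mathcal C,\mathcal R)$ if, for every MDP and baseline satisfying Assumption 1,

- $J\le J^\star+\mathcal C$ under exact advice, and
- $J\le J(\overline\pi)+\mathcal R$ under all advice.

Such an algorithm has $\mathsf{RoE}\le1+\mathcal C/(c_0T)$ under exact advice and $\mathsf{RoE}\le\mathsf{ROB}+\mathcal R/(c_0T)$ under all advice. These two bounds are its consistency and robustness in the sense of [1].

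## 4 The Budget Exchange Policy (BEX)

### 4.1 Cost Forecasts

We first turn the predicted values at $x_0$ into bounded per-step forecasts. With $\operatorname{med}$ denoting the median, let $S_0=0$ and
$$
F_t=\widetilde V_0(x_0)-\widetilde V_t(x_0),\qquad S_{t+1}=\operatorname{med}(S_t,\,F_{t+1},\,S_t+1),\qquad m_t=S_{t+1}-S_t .\tag{2}
$$
Whatever the advice, $m_t$ is deterministic, lies in $[0,1]$, and is available at step $t+1$.

### 4.2 Exchanging Budgets

BEX keeps a robustness budget $R$ and a consistency budget $C$ whose product is prescribed. It divides each block of steps between the two policies in proportion to these budgets.

> **Algorithm 1: BEX** (input $h$ and $\mathcal R>0$)
>
> Set $t=0$ and $R=\mathcal R$. Throughout, $C$ denotes $700h(2T-t)/R$. While $t<T$:
>
> 1. If $R\ge T$, exit and follow $\widetilde\pi$ to the end. Otherwise, if $C\ge T$, exit and follow $\overline\pi$ to the end.
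> 2. Set $Z=C+R$, $\lambda=R/Z$, $\overline\lambda=C/Z$ and $L=\lfloor Z/32\rfloor$.
> 3. Draw $U$ uniformly from $[0,1)$. Split the block $\{t,\dots,t+L-1\}$ into $A=\{t+j:(U+j/L)\bmod 1<\lambda\}$ and its complement $B$.
> 4. Follow $\widetilde\pi$ on $A$ and $\overline\pi$ on $B$. With $Y_I=\sum_{s\in I}(c_s-m_s)$, set $D=Y_B/\overline\lambda-Y_A/\lambda$.
> 5. Update $R\leftarrow R+\lambda D-2h/\overline\lambda$ and $t\leftarrow t+L$.

The last block may extend past $T$, where steps are free.

The term $\lambda D$ estimates what the block saved relative to the baseline, and $2h/\overline\lambda$ covers the bias caused by switching policies. The forecasts cancel in $\mathbb E D$, so wrong values cannot damage robustness. Correct values reduce the second moment of $D$, which is what consistency requires.

## 5 Main Results

In Theorems 5.1, 5.2 and 5.5, $h$ is an integer with $1\le h\le T/2$.

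### 5.1 Black-Box Setting

**Theorem 5.1 (Black-Box Consistency and Robustness).** Some black-box algorithm achieves $\mathcal C=\mathcal R=O(h^{1/3}T^{2/3})$.

So under Assumption 1 with $h=o(T)$, the limits $1+o(1)$ and $\mathsf{ROB}+o(1)$ do not separate the two kinds of advice. The separation lies in the rates.

**Theorem 5.2 (Black-Box Impossibility).** There is a universal $c>0$ such that, if a black-box algorithm achieves $(\mathcal C,\mathcal R)$ with $h\le\mathcal C,\mathcal R\le T/128$, then
$$\min\{\mathcal C,\mathcal R\}\cdot\max\{\mathcal C,\mathcal R\}^2\ge\frac{c\,hT^2}{\log^3T}.$$
In particular, $\max\{\mathcal C,\mathcal R\}=\Omega(h^{1/3}T^{2/3}/\log T)$. This holds with four states, even if robustness is required only when $\max_t\varepsilon_t\le h$.

Both theorems are proved in Appendix C.

### 5.2 Grey-Box Setting

The following is our main result.

**Theorem 5.3 (Grey-Box Consistency and Robustness).** Let $\mathcal R>0$ and let the advice be arbitrary.

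1. Under Assumption 1(a), $J(\mathrm{BEX})\le J(\overline\pi)+\mathcal R$.
2. Under Assumption 1(b), $\mathsf{DR}(\mathrm{BEX})\le2800\,hT/\mathcal R+26\,\varepsilon$.

In particular, under Assumption 1, the choice $\mathcal R=53\sqrt{hT}$ gives
$$\mathsf{RoE}(\mathrm{BEX})\le\min\Big\{1+\frac{26\,\varepsilon}{c_0T},\ \mathsf{RoE}(\overline\pi)\Big\}+\frac{53}{c_0}\sqrt{\frac hT}.$$

**Corollary 5.4 (Finite MDPs).** In the finite MDP setting of [1], assume (S1). Then BEX is $(\mathsf{ROB}+O(T^{-1/2}))$-robust over all advice. It is $(1+O(T^{-1/2}))$-consistent under exact advice satisfying (S2). Conditions (S3)–(S5) are not needed, and the constants depend only on $c_0,L_C,L_Q,C_s,p$.

The tradeoff in Theorem 5.3 is optimal up to a constant.

**Theorem 5.5 (Grey-Box Optimality).** If any algorithm achieves $(\mathcal C,\mathcal R)$ with $0<\mathcal C,\mathcal R\le T/32$, then $\mathcal C\mathcal R\ge hT/400$. This holds with two states, even if all advice is revealed in advance.

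Finally, we drop Assumption 1. Parts (a) and (b) below are the conclusion of [1, Theorem 5.4] under the same hypotheses. Part (c) adds a guarantee in which (S3) is replaced by a condition that can be checked from the advice alone.

**Theorem 5.6 (Unrestricted Span).** Consider a class of MDPs satisfying (S1), (S4) and (S5), and fix $1\le h=o(T)$. One guarded version of BEX has all of the following properties.

- **(a)** It is $(1+o(1))$-consistent under exact advice satisfying (S2).
- **(b)** It is $(\mathsf{ROB}+o(1))$-robust over advice satisfying (S2) and (S3).
- **(c)** Under Assumption 1(a), it costs at most $J(\overline\pi)+\sqrt{hT}$ for all advice with $\max_t\operatorname{sp}(\widetilde V_t)\le h$, however large its error.

Moreover, there is such a class with $\mathsf{ROB}=4/3$ on which every algorithm satisfying (a) has ratio at least $2-o(1)$ for some advice satisfying (S2).

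The grey-box theorems are proved in Appendix D, and the corollary in Appendix A.

## 6 Concluding Remarks

When value functions have bounded span, Q-value advice can be used safely with no prior bound on its error. The optimal tradeoff is $\mathcal C\mathcal R=\Theta(hT)$, and no algorithm attains it with action advice alone.

**Limitations and Future Work.** BEX is randomized, needs an upper bound on the span, and assumes that the advice does not react to its random choices. Its constants are not optimized. Under exact advice PROP can have regret $O(1/T)$, which is smaller than ours, but Theorem 5.5 shows that this is incompatible with $\mathcal R=o(T)$. Adapting to an unknown span and obtaining high-probability bounds remain open.

## References

1. T. Li, Y. Lin, S. Ren, A. Wierman. Beyond black-box advice: Learning-augmented algorithms for MDPs with Q-value predictions. NeurIPS 2023; revised version, arXiv:2307.10524.
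2. N. Golowich, A. Moitra. Can Q-learning be improved with advice? COLT 2022.
3. C. Coester, A. Tudose, A. Turoczy. Learning-augmented online minimization with dual predictions. arXiv:2606.05380.
4. S. Li, Y. Li, K. He. Compressing value predictions for learning-augmented metrical task systems. arXiv:2609.33580.
5. M. G. Azar, A. Lazaric, E. Brunskill. Regret bounds for reinforcement learning with policy advice. arXiv:1305.1027.
6. E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. Machine Learning 72, 2008.
7. A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. NIPS 2014.
8. T. Lattimore. The Pareto regret frontier for bandits. NIPS 2015.
9. A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT 2013.
10. C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT 2018.
11. R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. ICML 2012.
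12. O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC 2014.
13. C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438.
14. C. Rouyer, Y. Seldin, N. Cesa-Bianchi. An algorithm for stochastic and adversarial bandits with switching costs. ICML 2021.
15. I. Amir, G. Azov, T. Koren, R. Livni. Better best of both worlds bounds for bandits with switching costs. NeurIPS 2022.
16. S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Foundations and Trends in Machine Learning 5, 2012.

## A Application Examples

**Proposition A.1.** Assume (S1), and let $\mathcal X$ have finite diameter $d_{\mathcal X}$. Put $\Lambda=C_s\gamma(1+d_{\mathcal X}/\gamma)^p$.

1. $\operatorname{sp}(\overline V_t)\le L_C\Lambda$ for all $t$.
2. If distinct states are at distance at least $\delta$ and every $Q_t^\star$ is $L_Q$-Lipschitz in the action, then $\operatorname{sp}(V_t^\star)\le(L_C+L_Q\gamma/\delta)\Lambda$ for all $t$.

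*Proof.* Let $\psi_s$ be $\ell$-Lipschitz functions on $\mathcal X\times\mathcal U$, which carries the sum of the two norms. Put
$$\Psi(x)=\mathbb E_{\overline\pi}\Big[\sum_{s=t}^{T-1}\psi_s(x_s,u_s)\,\Big|\,x_t=x\Big].$$
Fix $x,x'$ and let $\theta=(1+d_{\mathcal X}/\gamma)^{-p}$. Let $\rho$ be the point mass at $(x,\overline\pi_t(x))$. Obtain $\rho'$ by moving mass $\theta$ to $(x',\overline\pi_t(x'))$. Then $W_p(\rho,\rho')\le\theta^{1/p}(d_{\mathcal X}+\gamma)=\gamma$.

By linearity in the initial law, (S1) and $W_1\le W_p$, we get $\theta|\Psi(x)-\Psi(x')|\le\ell C_s\gamma$. Hence $\operatorname{sp}(\Psi)\le\ell\Lambda$.

Taking $\psi_s=c_s$ proves part 1. For part 2, take $\psi_s(x)=Q_s^\star(x,\overline\pi_s(x))-V_s^\star(x)$. It has values in $[0,L_Q\gamma]$, so it is $(L_Q\gamma/\delta)$-Lipschitz. The Bellman equations give $V_t^\star=\overline V_t-\Psi$. ∎

**Finite MDPs (proof of Corollary 5.4).** In [1], states are unit vectors and actions are probability vectors, with the $\ell_1$ norm. Thus $d_{\mathcal X}=\delta=\gamma=2$. Apply Theorem 5.3 with $h=\max\{1,2^{p+1}C_s(L_C+L_Q)\}$ and $\mathcal R=53\sqrt{hT}$. Assumption 1(a) follows from (S1). Assumption 1(b) follows when exact advice satisfies (S2). ∎

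**Continuous states.** Assumption 1 also holds with $h=O(1)$ if (S1) holds, $\mathcal X$ is bounded, and the $V_t^\star$ are uniformly Lipschitz. This Lipschitz property is also the one used in [1] to verify (S4).

## B Useful Lemmas

For a sequence $(z_s)$ and a set of steps $I$, write $z(I)=\sum_{s\in I}z_s$.

### B.1 Forecast Lemma

Let $F_t^\circ,S_t^\circ,m_t^\circ$ be the quantities in (2) for exact advice. Define
$$e_t=|m_t-m_t^\circ|,\qquad f_t(x)=V_t^\star(x)+S_t^\circ-J^\star .$$

**Lemma 1.** (i) If $\operatorname{sp}(V_s^\star)\le h$ for all $s\le t$, then $|f_t|\le2h$. (ii) $\sum_{t\ge0}e_t\le2\varepsilon$.

*Proof.* (i) Let $S_s^\star=\mathbb E_{\pi^\star}\sum_{r<s}c_r=J^\star-\mathbb E_{\pi^\star}V_s^\star(x_s)$. Then $|F_s^\circ-S_s^\star|\le h$ for $s\le t$. The increments of $S^\star$ lie in $[0,1]$, so
$$S_{s+1}^\star=\operatorname{med}(S_s^\star,S_{s+1}^\star,S_s^\star+1).$$
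The median is 1-Lipschitz in the maximum norm, so induction gives $|S_t^\circ-S_t^\star|\le h$. The claim follows from
$$f_t(x)=\big(V_t^\star(x)-\mathbb E_{\pi^\star}V_t^\star(x_t)\big)+(S_t^\circ-S_t^\star).$$

(ii) Put $\nu_t=S_t-S_t^\circ$ and $\zeta_t=F_t-F_t^\circ$, so $\nu_0=\zeta_0=0$ and $e_t=|\nu_{t+1}-\nu_t|$. The median is monotone and commutes with translations, so $\nu_{t+1}$ lies between $\nu_t$ and $\zeta_{t+1}$. Therefore
$$e_t+|\zeta_{t+1}-\nu_{t+1}|=|\zeta_{t+1}-\nu_t|\le|\zeta_{t+1}-\zeta_t|+|\zeta_t-\nu_t|.$$
Sum over $t$ and use $|\zeta_{t+1}-\zeta_t|\le\varepsilon_t+\varepsilon_{t+1}$. ∎

### B.2 Moment Lemma

**Lemma 2.** Suppose Assumption 1(b) holds. Condition on a history up to some time. Let $I$ be a union of at most two intervals of later steps, determined by that history. For any policy,
$$\big|\mathbb E[Y_I-a(I)]\big|\le8h+e(I),\tag{3}$$
$$\mathbb EY_I^2\le|I|\,\big(17h+2e(I)+2\,\mathbb E\,a(I)\big).\tag{4}$$

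*Proof.* Let $\mathcal F_s$ be the history through $(x_s,u_s)$, including the algorithm's random draws. The variable $y_s=c_s-m_s$ is $\mathcal F_s$-measurable and $|y_s|\le1$. The Bellman equation gives
$$\mathbb E[y_s+f_{s+1}(x_{s+1})-f_s(x_s)\mid\mathcal F_s]=a_s+m_s^\circ-m_s .$$
Summing over $I$ leaves at most four boundary values of $f$. Lemma 1(i) then gives (3).

For (4), put $I_s=\{r\in I:r>s\}$ and expand
$$Y_I^2=\sum_{s\in I}\big(y_s^2+2y_sY_{I_s}\big).$$
Each $I_s$ is a union of at most two intervals. Since $a_r\ge0$, applying (3) given $\mathcal F_s$ yields
$$\big|\mathbb E[Y_{I_s}\mid\mathcal F_s]\big|\le8h+e(I)+\mathbb E[a(I)\mid\mathcal F_s].$$
So each summand has expectation at most $1+16h+2e(I)+2\,\mathbb E\,a(I)$, and $1\le h$. ∎

### B.3 Block Lemma

Primes denote the budgets after a block.

**Lemma 3.** Every block of BEX satisfies the following.

1. $C,R>700h$ and $Z/33\le L\le Z/32$.
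2. $A$ and $B$ are unions of at most two intervals, with $|A|\le2\lambda L$ and $|B|\le2\overline\lambda L$. Given the history before the block, each of its steps lies in $A$ with probability $\lambda$.
3. $R'=R(1+\omega)$, where $\omega=D/Z-\beta$ and $\beta=2h/(\overline\lambda R)$. Moreover $\beta\le1/175$, $|\omega|\le1/4$ and $C'>0$.

*Proof.* By induction $R>0$. When a block is played, $C,R<T$ and $CR>700hT$, so $C,R>700h$. Then $Z>1400$, which gives $Z/32-1\ge Z/33$. This proves part 1.

The points $(U+j/L)\bmod1$ are uniformly distributed, equally spaced, and form at most two increasing runs. Hence $A$ and $B$ have the stated form, with $|A|\le\lambda L+1$ and $|B|\le\overline\lambda L+1$. Part 1 gives $\lambda L,\overline\lambda L\ge1$, and part 2 follows.

Part 2 gives $|D|\le4L\le Z/8$. Also $\beta=2h(1/C+1/R)\le1/175$. Hence $|\omega|\le1/4$ and $R'>0$. Finally $L<T/16$, so $t+L<2T$ and $C'>0$. ∎

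### B.4 Tools for the Lower Bounds

Let $N=\lfloor(T-1)/h\rfloor$, so that $hN\ge T/2$. An *epoch instance* has $\mathcal U=[0,1]$. For $1\le j\le N$, epoch $j$ consists of the steps $(j-1)h+1,\dots,jh$. The state is constant during an epoch and is drawn using the action $u^{(j)}$ taken at step $(j-1)h$. Other actions have no effect, and costs outside the epochs are zero.

We write $r=\min\{\mathcal C,\mathcal R\}$ and $\widehat r=\max\{\mathcal C,\mathcal R\}$.

**Lemma 4.** If a $[0,1]$-valued statistic has mean at most $1/4$ under one law and at least $3/4$ under another, their KL divergence in either direction is at least $1/2$.

*Proof.* The total variation distance is at least $1/2$. Apply Pinsker's inequality. ∎

## C Black-Box Consistency and Robustness Analysis

### C.1 Proof of Theorem 5.1

Use $n=\lceil T/L\rceil$ blocks of a fixed length $L$, and let Exp3 choose $\widetilde\pi$ or $\overline\pi$ for each block. The loss of a policy is $1/L$ times the cost of a rollout over the block from the current state.

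With two arms and losses in $[0,1]$, the expected loss of Exp3 exceeds that of either fixed arm by at most $\sqrt{4n\ln2}\le2\sqrt n$. This holds even when losses depend on past choices [16, Theorem 3.1].

Suppose one of the two policies, $\pi$, has value functions $V_t$ of span at most $h$. From any state at step $t$, its expected block cost is at most $\inf V_t-\inf V_{t+L}+h$. Summing over blocks gives
$$J\le J(\pi)+hn+2L\sqrt n .$$
This applies to $\overline\pi$, and to $\widetilde\pi$ when the advice is exact. Take $L=\lceil h^{2/3}T^{1/3}\rceil$. ∎

### C.2 Proof of Theorem 5.2

**Step 1. Instances.** We use the random walk of [12]. Let $d=\lfloor\log_2N\rfloor+1$, and let $\varrho(j)$ be $j$ with its lowest nonzero binary digit removed. Set $w_0=0$ and $w_j=w_{\varrho(j)}+\xi_j$, where the $\xi_j$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma=1/(12d)$.

Each $w_j$ has variance at most $d\sigma^2$. So the event $\mathcal E=\{\max_{j\le N}|w_j|\le1/4\}$ fails with probability at most $2Ne^{-4.5d}\le1/16$. Also, each integer lies in at most $d$ of the intervals $(\varrho(j),j]$, because intervals of equal length are disjoint.

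Let $\theta=16\widehat r/(hN)\le32\widehat r/T\le1/4$. For a sign $\chi\in\{-1,+1\}$ and an arm $y\in\{0,1\}$, let $\ell_j(y)$ be
$$\tfrac12+w_j+\chi\theta(1-y)$$
clipped to $[0,1]$.

The state in epoch $j$ is $(y_j,k_j)$, where $y_j\sim\mathrm{Bernoulli}(u^{(j)})$ and $k_j=\mathbf 1\{y_{j-1}=0,\ y_j=1\}$. The initial state is $(1,0)$. Each step of epoch $j$ costs $(\ell_j(y_j)+k_j)/3$. Let $\widetilde\pi\equiv0$ and $\overline\pi\equiv1$.

The current state changes the cost by at most $2h/3$ in its own epoch and $h/3$ in the next. So Assumption 1 holds for every realization of $w$.

If $\chi=-1$, then $\widetilde\pi$ is optimal from every state, and we use exact advice. If $\chi=+1$, then $\overline\pi$ is optimal from the initial state, and we use $\widetilde Q_t=Q_t^\star+hu$. This has error at most $h$. It is minimized at $u=0$, since $Q_t^\star(x,\cdot)$ is affine with slope at least $-h$. The black-box advice is therefore the same in all cases.

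**Step 2. Consequences of the guarantees.** Let $K=\sum_jk_j$, and let $\phi$ be the fraction of epochs on the worse arm. Averaging the guarantees over $w$ gives
$$\frac h3\,\mathbb E_\chi\big[\theta N\phi\,\mathbf 1_{\mathcal E}+K\big]\le\begin{cases}\mathcal C,&\chi=-1,\\ \mathcal R,&\chi=+1.\end{cases}$$
Hence $\mathbb E_\chi\phi\le3/16+1/16=1/4$ for both signs, so Lemma 4 applies to $N^{-1}\sum_jy_j$. Moreover, $\mathbb E_{\chi_0}K\le3r/h$ for some sign $\chi_0$.

**Step 3. Information.** Add to the history the unclipped values $O_j=\frac12+w_j+\chi\theta(1-y_j)$, with $O_0=\frac12$. They satisfy
$$O_j=O_{\varrho(j)}+\chi\theta\,(y_{\varrho(j)}-y_j)+\xi_j .$$
By the chain rule, the divergence of the history's law under $\chi_0$ from its law under $-\chi_0$ is
$$\frac{2\theta^2}{\sigma^2}\,\mathbb E_{\chi_0}\#\{j:y_j\ne y_{\varrho(j)}\}.$$
There are at most $2K+1$ changes of arm, and each accounts for at most $d$ such indices. Since $r\ge h$, Lemma 4 gives
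$$\frac12\le288\,\theta^2d^3\cdot\frac{7r}h\le2016\cdot32^2\,d^3\,\frac{r\,\widehat r^{\,2}}{hT^2}.$$
As $d=O(\log T)$, this proves the theorem. ∎

## D Grey-Box Consistency and Robustness Analysis

### D.1 Proof of Theorem 5.3

For a block starting at step $t$, let $\mathbb E_t$ denote expectation given the history before $U$ is drawn. Let $\tau$ be the time at which the loop ends, and $R_\tau,C_\tau$ the budgets at that time. There are at most $T$ blocks, and whether a block is played is known at its start. We may therefore sum conditional inequalities over the blocks.

**Robustness Analysis.** Put $v_s=\inf_x\overline V_s(x)\ge0$. Given $U$, the expected cost of an interval $[s,s')\subseteq B$ equals the expectation of $\overline V_s(x_s)-\overline V_{s'}(x_{s'})$. This is at most $v_s-v_{s'}+h$. By Lemma 3(2),
$$\mathbb E_t\,c(B)\le\mathbb E_t\sum_{s\in B}(v_s-v_{s+1})+2h=\overline\lambda\,(v_t-v_{t+L})+2h .$$
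The forecasts are deterministic, so $\mathbb E_t\,m(B)/\overline\lambda=\mathbb E_t\,m(A)/\lambda$. Thus
$$\lambda\,\mathbb E_tD=\mathbb E_t\big[(\lambda/\overline\lambda)\,c(B)-c(A)\big].$$
Combining these facts with the update of $R$ gives
$$\mathbb E_t\big[c(A)+c(B)+R'\big]=R+\frac{\mathbb E_t\,c(B)-2h}{\overline\lambda}\le R+v_t-v_{t+L}.$$
Summing over blocks,
$$\mathbb E\Big[\sum_{s<\tau}c_s+v_\tau+R_\tau\Big]\le v_0+\mathcal R\le J(\overline\pi)+\mathcal R.\tag{5}$$

If $\tau=0$, then either $\mathcal R\ge T$ or BEX is the baseline, and the claim is immediate. Otherwise $R_\tau\ge\frac34\cdot700h\ge h$ by Lemma 3. The conditional expected cost from $\tau$ onward is then at most $v_\tau+R_\tau$:

- if $\tau\ge T$, it is zero;
- if BEX exits to $\widetilde\pi$, it is at most $T\le R_\tau$;
- if BEX exits to $\overline\pi$, it is $\overline V_\tau(x_\tau)\le v_\tau+h$.

With (5), this proves part 1. The argument remains valid if the actions of $\widetilde\pi$ are replaced by any history-dependent actions.

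**Consistency Analysis.** We may assume $\varepsilon<\infty$. For the current block, put
$$g=\mathbb E_t\,a(B),\qquad \Delta=\sum_{s=t}^{t+L-1}(2\varepsilon_s+e_s).$$

*Step 1. Moments of $D$.* Whenever $\widetilde\pi$ is followed, $a_s\le2\varepsilon_s$. Hence $\mathbb E_t[a(A)+e(A)]\le\lambda\Delta$, and also $e(B)\le\Delta$. Apply (3) given $U$, then average over $U$:
$$\overline\lambda\,\mathbb E_tD\ \ge\ g-8h-\Delta-\frac{\overline\lambda}\lambda(8h+\lambda\Delta)\ \ge\ g-2\Delta-\frac{8h}\lambda.\tag{6}$$
Likewise, (4) and the size bounds in Lemma 3(2) give
$$
\begin{aligned}
\overline\lambda\,\mathbb E_tD^2&\le\frac2{\overline\lambda}\,\mathbb E_tY_B^2+\frac{2\overline\lambda}{\lambda^2}\,\mathbb E_tY_A^2\\
&\le4L(17h+2g+2\Delta)+4L\,\frac{\overline\lambda}\lambda\,(17h+2\lambda\Delta)\\
&\le4L\Big(\frac{17h}\lambda+2g+4\Delta\Big).
\end{aligned}\tag{7}
$$

*Step 2. Change in $C$.* By definition,
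$$C'=\frac C{1+\omega}-\frac{700hL}{R'}.$$
Since $L\ge Z/33$ and $R'\le5R/4$, the subtracted term is at least $16h/\lambda$. Since $|\omega|\le1/4$ and $\omega^2\le\frac32D^2/Z^2+3\beta^2$,
$$\frac1{1+\omega}\le1-\omega+\frac43\omega^2\le1-\frac DZ+\frac{2D^2}{Z^2}+\beta+4\beta^2 .$$
Now $C/Z=\overline\lambda$, $C\beta=2h/\lambda$ and $4C\beta^2\le h/\lambda$. Therefore
$$C'\le C-\overline\lambda D+\frac{2\overline\lambda D^2}Z-\frac{13h}\lambda .$$
Insert (6) and (7), and use $8L/Z\le1/4$:
$$\mathbb E_tC'\le C-\frac g2+3\Delta+\Big(8+\frac{17}4-13\Big)\frac h\lambda .$$
The last term is negative, so
$$\mathbb E_t\big[a(B)+2C'\big]\le2C+6\Delta.\tag{8}$$

*Step 3. Summation.* By Lemma 1(ii), the values of $\Delta$ sum to at most $4\varepsilon$. The initial consistency budget is $C_0=1400hT/\mathcal R$. Hence (8) gives
$$\mathbb E\Big[\sum_{\text{blocks}}a(B)+2C_\tau\Big]\le2C_0+24\varepsilon .$$
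We always have $C_\tau>0$. If BEX exits to $\overline\pi$, the remaining $a_s$ have conditional expected sum $\overline V_\tau(x_\tau)-V_\tau^\star(x_\tau)\le T\le C_\tau$. All steps that follow $\widetilde\pi$ together contribute at most $2\varepsilon$. By (1), $\mathsf{DR}(\mathrm{BEX})\le2C_0+26\varepsilon$, which is part 2.

The ratio bound follows from $2800\le53^2$ and $J^\star\ge c_0T$. ∎

### D.2 Proof of Theorem 5.5

Let $\theta=4\widehat r/(hN)\le8\widehat r/T\le1/4$. Define epoch instances $\mathcal M_+$ and $\mathcal M_-$ in which the state in epoch $j$ is $\mathrm{Bernoulli}(\frac12\pm\theta u^{(j)})$ and the cost per step equals the state. Assumption 1 holds for any constant baseline. The action $0$ is optimal in $\mathcal M_+$, and the action $1$ is optimal in $\mathcal M_-$.

Both instances receive the same advice and baseline:

- If $\mathcal C\le\mathcal R$, use the exact advice of $\mathcal M_+$ and $\overline\pi\equiv1$.
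- Otherwise, use the exact advice of $\mathcal M_-$ and $\overline\pi\equiv0$.

In either case the guarantees give
$$h\theta\,\mathbb E_+\sum_ju^{(j)}\le r,\qquad h\theta\,\mathbb E_-\sum_j(1-u^{(j)})\le\widehat r .$$
So Lemma 4 applies to $N^{-1}\sum_ju^{(j)}$. Bernoulli divergences satisfy $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, so epoch $j$ contributes at most $\frac{64}3\theta^2u^{(j)}$. The chain rule yields
$$\frac12\le\frac{64}3\,\theta^2\,\mathbb E_+\sum_ju^{(j)}\le\frac{64\,\theta r}{3h}\le\frac{512\,r\widehat r}{3hT}.$$
Thus $\mathcal C\mathcal R=r\widehat r\ge3hT/1024\ge hT/400$. ∎

### D.3 Proof of Theorem 5.6

**The guarded policy.** Let $t_0$ be the first step with $\operatorname{sp}(\widetilde V_{t_0})>h$, or $\infty$ if there is none. The *unguarded* policy runs BEX with $\mathcal R=\sqrt{hT}$ before $t_0$ and follows $\widetilde\pi$ from $t_0$ onward.

The guard uses the statistic of [1],
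$$G_t=\sum_{s<t}c_s+\widetilde V_t(x_t)-\widetilde V_0(x_0).$$
Put $H=h^{1/4}T^{3/4}=o(T)$. Let $\tau_G$ be the first $t<T$ with $G_t>b_T+H$, or $T$ if there is none. The guarded policy agrees with the unguarded one before $\tau_G$ and follows $\overline\pi$ from then on.

**Part (a).** Consider the unguarded policy under exact advice. Lemma 1(i) applies at all times before $t_0$. So the proof of (8) is valid, with $\Delta=0$, for every block with $t+L<t_0$.

Let $\tau'$ be the first block boundary at which the loop ends or the next block has $t+L\ge t_0$. Summing (8) gives $\mathbb E[a_{<\tau'}+2C_{\tau'}]\le2C_0$.

From $\tau'$ onward, the baseline is used at most $C_{\tau'}$ times. Indeed, a block has $|B|\le C/16$, and an exit to the baseline requires $T\le C$. Each such step has $a_s\le L_Q\gamma$ by (S2), and all other steps have $a_s=0$. Hence
$$\mathbb E\,a_{<T}\le(2+L_Q\gamma)\,C_0=O(\sqrt{hT}).$$
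By (1), $G_t=a_{<t}+M_t$. Condition (S4) and Markov's inequality give
$$\mathbb P(\tau_G<T)\le\alpha_T+O(\sqrt{hT}/H)=o(1).$$
The guard changes the total cost by at most $T$, and only on this event. So the guarded policy has regret $o(T)$.

**Part (b).** This is the stopping argument of [1]. By (S2) and (S3), $a_s\le\overline a:=L_Q\gamma+2q_T$ and $|G_t-a_{<t}-M_t|\le2q_T$. Since $\tau_G\ge1$ and $G_{\tau_G-1}\le b_T+H$, condition (S4) gives
$$\mathbb E\,a_{<\tau_G}\le2b_T+H+2q_T+(1+\alpha_TT)\,\overline a=o(T).$$
Optional stopping in (1), together with (S5), yields $J\le\mathsf{ROB}\,(J^\star+\mathbb E\,a_{<\tau_G})+\rho_T$. Divide by $J^\star\ge c_0T$.

**Part (c).** Here $t_0=\infty$. The guarded policy is then BEX with the actions of $\widetilde\pi$ replaced by those of $\overline\pi$ from $\tau_G$ onward. The robustness analysis in D.1 allows this replacement.

**The impossibility statement.** Let $T=2n$, $\mathcal X=(0,1]$, $\mathcal U=[0,1]$, $x_0=2^{-n}$, $\overline\pi\equiv0$ and
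$$x_{t+1}=\min\{1,\,2^{2u_t-1}x_t\}.$$
For $t<n$ the cost is $\frac1{16}+\frac u8$. For $t\ge n$ it is $\frac1{16}$ in the instance $\mathcal M_0$ and $1-\frac x4$ in the instance $\mathcal M_1$.

The costs are Lipschitz, the transition map is 2-Lipschitz, and the baseline halves distances, so (S1) holds. Transitions are deterministic, so (S4) holds. Condition (S5) holds with $\mathsf{ROB}=4/3$ and $\rho_T=0$, by comparing costs step by step.

Give both instances the exact advice of $\mathcal M_1$. To check (S2), write $z=\log_2x$. For $t\ge n$ the action $1$ is optimal, so
$$V_t^\star=T-t-\frac14\sum_{k=0}^{T-t-1}\min\{1,2^{z+k}\},$$
which is 1-Lipschitz in $z$. Earlier value functions inherit this property, because the cost does not depend on $z$ and $z\mapsto\min\{0,z+2u-1\}$ is 1-Lipschitz. So $Q_t^\star$ is 3-Lipschitz in $u$.

Let $\Sigma=\sum_{t<n}u_t$, so that $\log_2x_n=2\Sigma-2n$. The state at most doubles in each step, so
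$$\sum_{t=n}^{T-1}x_t\le\max\{2\Sigma-n,0\}+2\le\Sigma+2 .$$
In $\mathcal M_1$ the total cost is thus at least $\frac{17n}{16}-\frac\Sigma8-\frac12$, whereas $u\equiv1$ costs $\frac{15n}{16}$. Property (a) therefore forces $\mathbb E\Sigma=n-o(n)$.

The two instances coincide before step $n$, so $\Sigma$ has the same law in $\mathcal M_0$. There $J^\star=n/8$ and $J=n/8+\mathbb E\Sigma/8$, which gives the ratio $2-o(1)$. ∎
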